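\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf Maximum principle for a stochastic delayed system with non-convex terminal constraints: large delays under a cone condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a stochastic differential delayed equation whose diffusion coefficient is a uniformly invertible function of the control, and whose terminal state must lie almost surely in a Borel set $K$. Wen and Shi obtained a maximum principle for convex $K$ and small delay. We remove the convexity. We also show that smallness of the delay can be replaced by a deterministic condition linking the noiseless adjoint equation to the asymptotic cone of $K$. This condition holds for every delay and horizon if, for instance, the linearized system is cooperative and $K$ is upward closed, although the associated time-delayed backward equation may then have no solution. For prescribed deterministic state derivatives of the drift, the condition is necessary and sufficient for the principle to hold in all problems. This equivalence is proved for compact sets, closed convex sets and closed cones not contained in a hyperplane, provided the fundamental matrix is invertible at almost every time. The proviso is not needed for compact $K$ or in dimension one. A linear-quadratic problem and a multi-sector production problem illustrate the results.
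\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs), whose nonlinear theory goes back to Pardoux and Peng \cite{PP}, are the usual adjoint equations of stochastic control. For stochastic differential delayed equations (SDDEs) this role is played by the anticipated BSDEs of Peng and Yang \cite{PY}, as shown by Chen and Wu \cite{CW}. Maximum principles for SDDEs with non-convex control domains, but without state constraints, are given by Meng, Shi, Wang and Zhang \cite{MSWZ} and by Guatteri and Masiero \cite{GM}.

Almost sure terminal constraints are usually treated by the terminal perturbation method of El Karoui, Peng and Quenez \cite{EPQ} and Ji and Zhou \cite{JZ}. The state equation is read as a BSDE, and its terminal value becomes the control; see also \cite{JW,WX,CDV}. Wen and Shi \cite{WS} applied this method to the system
\begin{equation}\label{state}
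\begin{cases}
dX(t)=b(t,X(t),X(t-\delta),u(t))\,dt+\sigma(t,X(t),X(t-\delta),u(t))\,dW(t), & 0\le t\le T,\\
X(t)=\eta(t), & -\delta\le t\le 0,
\end{cases}
\end{equation}
with $X(T)\in K$ a.s. and $\sigma$ invertible in $u$. A delayed mean-field problem with a state constraint was later studied in \cite{CWa}. The maximum principle of Wen and Shi \cite[Theorem 3.10]{WS} is the closest earlier result to ours, and it has two restrictions. The set $K$ is convex, and the non-convex case is posed there as an open problem. Moreover, the delay has to be small, because the proof uses the well-posedness of time-delayed BSDEs and time-advanced SDEs \cite{DI,CH}.

The second restriction is a real obstacle. For large $\delta$, the attainable terminal values of a linear system can form a dense proper subspace of $L^2$, and the conclusion of \cite{WS} can be false (Example \ref{ex}). The abstract multiplier rules of Jourani and Silva \cite{JS} and of Liu, L\"u, Zhang and Zhang \cite{LLZZ} reduce such questions to a qualification condition or an a priori estimate in infinite dimensions. They do not tell us which delayed systems and which sets $K$ satisfy it.

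In this paper we keep the invertibility of $\sigma$ and address both restrictions. We allow any Borel set $K$, any Borel terminal cost of quadratic growth, and random coefficients. We prove a maximum principle with square integrable multipliers, whose terminal condition is a global inequality over $K$ (Theorem \ref{main}). It holds if the delay is small, which settles the problem posed in \cite{WS}. It also holds for a delay of any size under a deterministic cone condition, or under a positivity condition in dimension one. The cone condition concerns only those noiseless adjoint paths that end in the dual of the asymptotic cone of $K$. It does not imply that every terminal value is attainable, nor that the attainable values form a closed set. For deterministic state derivatives it says that none of these paths vanishes, apart from the zero path. For the sets and systems specified in Corollary \ref{iff}, we prove that our conditions are also necessary.

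The proof never solves a time-delayed BSDE. We penalize the forward equation, as is customary \cite{JZ,LLZZ}, and vary the terminal value on events of small probability that are decided just before $T$. This variation is in the spirit of face-lifting in finance \cite{BCS}. An event of probability $\rho$ gives a variation of $L^2$-length $\sqrt\rho$, so we use the variational principle of Borwein and Preiss \cite{BP} in place of Ekeland's. The main point is to prevent the approximate multipliers from converging weakly to zero. We show that they are close to a fixed cone, and that on this cone the advanced term of the adjoint equation is dominated by the present value. The adjoint equation can then be estimated forward in time.

Section 2 contains preliminaries. In Section 3 we formulate the problem, prove the maximum principle and study its sharpness. Section 4 gives two applications.

\section{Preliminaries}

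Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb{F}=\{\F_t\}$, and fix $T,\delta>0$. We use the following notation.
\begin{itemize}
\item $L^2(\F_T)$ and $\LF$ are the spaces of square integrable $\F_T$-measurable variables and of square integrable progressive processes on $[0,T]$. Their norms and inner products are written $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\psi\|_s=\|\psi 1_{[s,T]}\|$.
\item $E_t=E[\,\cdot\,|\F_t]$. For $\lambda\in L^2(\F_T)$, the process $Z[\lambda]\in\LF$ is defined by $\lambda=E\lambda+\int_0^TZ[\lambda]\,dW$.
\item $S\psi(t)=1_{\{t<T-\delta\}}E_t[\psi(t+\delta)]$. This is a bounded operator on $\LF$.
\end{itemize}
Constants denoted by $C$ may change from line to line.

Let $A,B$ be progressive $n\times n$ matrix processes whose operator norms are at most $L$. Consider the anticipated BSDE
\begin{equation}\label{bsde}
dm=\big[A^\top m+S(B^\top m)+g\big]dt+k\,dW,\qquad m(T)=\lambda,
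\end{equation}
and its noiseless counterpart
\begin{equation}\label{free}
y'(t)=A(t)^\top y(t)+1_{\{t<T-\delta\}}B(t+\delta)^\top y(t+\delta),\qquad 0\le t\le T.
\end{equation}
Given $y(T)$, equation \eqref{free} has a unique solution for each $\omega$, and $|y(t)|\le e^{2LT}|y(T)|$.

\begin{proposition}\label{lin}
For every $\delta>0$, $\lambda\in L^2(\F_T)$ and $g\in\LF$, equation \eqref{bsde} has a unique square integrable solution, and
\[
E\sup_{t\le T}|m(t)|^2+\|k\|^2\le C(\|\lambda\|^2+\|g\|^2),\qquad C=C(L,T).
\]
If $g=0$ and $y$ solves \eqref{free} with $y(T)=\lambda$, then
\begin{equation}\label{rep}
m(t)=E_t[y(t)],\qquad S(B^\top m)(t)=E_t[B(t+\delta)^\top y(t+\delta)]\quad(t<T-\delta).
\end{equation}
\end{proposition}

The first part is the linear case of the results of \cite{PY}. For the second, take conditional expectations in the integral form of \eqref{free} and use uniqueness. When $A,B$ are deterministic, we denote by $\Phi$ the \emph{fundamental matrix}, that is, the matrix solution of \eqref{free} with $\Phi(T)=I$. For $g=0$ we then have
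\begin{equation}\label{det}
m(t)=\Phi(t)E_t\lambda,\qquad k=\Phi Z[\lambda].
\end{equation}

We shall use the metric form of the Borwein--Preiss principle, due to Li and Shi \cite{LS}. The next statement is \cite[Theorem 2.5.2]{BZ} with gauge $\mathbf d^2$ and weights $\eps2^{-i-1}$.

\begin{proposition}\label{bp}
Let $(V,\mathbf d)$ be a complete metric space, let $F:V\to[0,\infty)$ be continuous, and let $F(z^*)\le\eps^2$ with $\eps>0$. There are $z^\eps,z_0,z_1,\dots\in V$ such that $\mathbf d^2(z^*,z^\eps)\le2\eps$, $\mathbf d^2(z_i,z^\eps)\le2\eps$ for all $i$, and $z^\eps$ minimizes $F+\eps\sum_{i\ge0}2^{-i-1}\mathbf d^2(\cdot,z_i)$ over $V$.
\end{proposition}

\section{Main result}

\subsection{Problem formulation}

The controls are the $\R^{n\times d}$-valued processes $u\in\LF$. The state $X$ solves \eqref{state} in $\R^n$, with $\eta$ deterministic and continuous. The cost is
\[
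J(u)=E\Big[\int_0^T\widetilde l(t,X(t),X(t-\delta),u(t))\,dt+\phi(X(T))\Big].
\]
The functions $b,\sigma,\widetilde l$ may depend on $\omega$ in a progressively measurable way. We assume the following.
\begin{itemize}
\item[\bf(H3.1)] $b$ and $\sigma$ are $C^1$ in $(x,x',u)$ with uniformly bounded derivatives, and $b(\cdot,0,0,0)$, $\sigma(\cdot,0,0,0)$ belong to $\LF$.
\item[\bf(H3.2)] $\widetilde l$ is $C^1$ in $(x,x',u)$. For some $\gamma\in\LF$, $|\widetilde l(t,0,0,0)|\le\gamma(t)^2$ and $|\nabla\widetilde l|\le C(\gamma(t)+|x|+|x'|+|u|)$. The function $\phi$ is Borel and $|\phi(x)|\le C(1+|x|^2)$.
\item[\bf(H3.3)] For some $\alpha>0$, $|\sigma(t,x,x',u_1)-\sigma(t,x,x',u_2)|\ge\alpha|u_1-u_2|$ for all values of the arguments.
\end{itemize}
Given a nonempty Borel set $K\subset\R^n$, we consider
\[
\textbf{Problem A:}\qquad\text{minimize } J(u)\ \text{ subject to } u\in\LF,\ \ X(T)\in K\ \text{a.s.}
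\]

\subsection{Equivalent formulation and the cone condition}

We change the control variable as in \cite{JZ,WS}. By (H3.1) and (H3.3), the map $u\mapsto q=\sigma(t,x,x',u)$ is injective with open and closed range. It therefore has an inverse $\sigma^{-1}(t,x,x',q)$, which is $C^1$ with bounded derivatives. Put
\[
f(t,x,x',q)=-b(t,x,x',\sigma^{-1}(t,x,x',q)),\qquad l(t,x,x',q)=\widetilde l(t,x,x',\sigma^{-1}(t,x,x',q)).
\]
These functions satisfy the same hypotheses as $b$ and $\widetilde l$. Let $L$ bound the operator norms of $f_x,f_{x'},f_q$. For $q\in\LF$, let $X^q$ solve the \emph{forward} equation
\[
dX(t)=-f(t,X(t),X(t-\delta),q(t))\,dt+q(t)\,dW(t),\qquad X=\eta\ \text{on }[-\delta,0].
\]
Set $I(q)=E\int_0^Tl(t,X^q(t),X^q(t-\delta),q(t))\,dt$ and $U=\{\xi\in L^2(\F_T):\xi\in K\text{ a.s.}\}$. Problem A is equivalent to
\[
\textbf{Problem B:}\qquad\text{minimize } J(q,\xi)=I(q)+E\phi(\xi)\ \text{ subject to } (q,\xi)\in\LF\times U,\ \ X^q(T)=\xi.
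\]

Let $\kappa$ be the infimum of the numbers $\kappa'\ge0$ such that
\begin{equation}\label{kappa}
l(t,x,x',q)\le\kappa'|q|^2+C'(|x|^2+|x'|^2)+\gamma'(t)^2
\end{equation}
for some constant $C'$ and some $\gamma'\in\LF$. It is finite, and $\kappa=0$ when $\widetilde l_u$ is bounded.

We describe $K$ at infinity by an asymptotic cone (cf.\ \cite{RW}) and its dual:
\[
K^\infty=\Big\{\nu:\lim_{r\to\infty}r^{-1}\dist(r\nu,K)=0\Big\},\qquad
\Gamma=\{y:\ip y\nu\ge0\ \text{for all }\nu\in K^\infty\}.
\]
Thus $\Gamma$ is a closed convex cone. If $K$ is closed and convex, $K^\infty$ is its recession cone. If $K$ is bounded, $\Gamma=\R^n$.

Let $\mathcal J(t)$ be the set of all values of $(f_x,f_{x'})(\omega,t,x,x',q)$ at time $t$. A \emph{free path} is a solution of \eqref{free} for some deterministic Borel coefficients with $(A(t),B(t))\in\mathcal J(t)$ for all $t$. Our last assumption is the following.
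\begin{itemize}
\item[\bf(H3.4)] At least one of these three conditions holds.
\begin{itemize}
\item[(a)] (Small delay.) $\delta(1+6L+2L^2)\le1$.
\item[(b)] (Cone condition.) There is $N$ such that every finite family of free paths $y_i$, with coefficients $(A_i,B_i)$ and with $y_i(T)\in\Gamma$, satisfies
\[
\Big|\sum_iB_i(t+\delta)^\top y_i(t+\delta)\Big|\le N\Big|\sum_iy_i(t)\Big|,\qquad0\le t<T-\delta.
\]
\item[(c)] (Scalar positivity.) $n=1$, and there is $c>0$ such that $y\ge c$ on $[0,T]$ for every free path with $y(T)=1$.
\end{itemize}
\end{itemize}

Conditions (b) and (c) involve neither the noise, nor $f_q$, nor the cost. The cone condition is easy to check in the following cases.

\begin{proposition}\label{check}
Let $\delta$ and $T$ be arbitrary.
\begin{itemize}
\item[(i)] If $\Gamma=\{0\}$, for instance if $K=\mathbb Z^n$ or $K$ has bounded complement, then (b) holds.
\item[(ii)] If $f_x=A(t)$ and $f_{x'}=B(t)$ depend only on $t$, then (b) is equivalent to
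\begin{equation}\label{ker}
\Phi(t)y\ne0\qquad\text{for all }t\in[0,T]\text{ and }y\in\Gamma\setminus\{0\}.
\end{equation}
\item[(iii)] Suppose that the linearized system is cooperative, meaning that the off-diagonal entries of $-f_x$ and all entries of $-f_{x'}$ are nonnegative. If $K^\infty$ contains the coordinate unit vectors, then (b) holds.
\end{itemize}
\end{proposition}

\begin{proof}
(i) All the paths in (b) are zero.

(ii) A sum of free paths ending in $\Gamma$ has the form $\Phi(\cdot)y$ with $y\in\Gamma$. Under \eqref{ker}, compactness gives $|y|\le C|\Phi(t)y|$ on $[0,T]\times\Gamma$, and (b) follows. Conversely, (b) gives $|y'|\le(L+N)|y|$ for every free path ending in $\Gamma$. If such a path vanishes at some time, it vanishes at $T$.

(iii) Here $\Gamma\subset\R^n_+$, and we use the usual positivity argument for cooperative systems \cite{Sm}. For a free path, $w(t)=e^{L(T-t)}y(t)$ satisfies
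\[
-w'(t)=(LI-A(t)^\top)w(t)-1_{\{t<T-\delta\}}e^{L\delta}B(t+\delta)^\top w(t+\delta).
\]
The matrices $LI-A^\top$ and $-B^\top$ have nonnegative entries. If $y(T)\in\R^n_+$, Picard iteration gives $w(t)\ge w(T)$ componentwise. Hence $|\sum_iy_i(t)|\ge n^{-1/2}e^{-LT}\sum_i|y_i(T)|$. The left side in (b) is at most $Le^{2LT}\sum_i|y_i(T)|$, so (b) holds.
\end{proof}

\subsection{Variational equation}

Gronwall's inequality gives
\begin{equation}\label{lip}
E\sup_{t\le T}|X^q(t)-X^{\bar q}(t)|^2\le C\|q-\bar q\|^2.
\end{equation}
By (H3.2), $I$ is therefore continuous. Fix $q,v\in\LF$ and evaluate the derivatives of $f$ and $l$ along $(X^q,q)$. The variational equation is
\[
d\widehat X(t)=-\big[f_x\widehat X(t)+f_{x'}\widehat X(t-\delta)+f_qv(t)\big]dt+v(t)\,dW(t),\qquad\widehat X=0\ \text{on }[-\delta,0].
\]

\begin{lemma}\label{dual}
The maps $q\mapsto X^q(T)\in L^2(\F_T)$ and $I$ have derivatives in the direction $v$, equal to $\widehat X(T)$ and to
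\[
I'(q)v=(l_x,\widehat X)+(l_{x'},\widehat X(\cdot-\delta))+(l_q,v).
\]
Let $h_0\in\R$, and let $(m,k)$ solve \eqref{bsde} with $A=f_x$, $B=f_{x'}$ and $g=h_0(l_x+Sl_{x'})$. Then
\[
h_0I'(q)v-(\lambda,\widehat X(T))=(h_0l_q+f_q^\top m-k,\,v).
\]
\end{lemma}

\begin{proof}
Let $f^\rho_x,f^\rho_{x'},f^\rho_q$ be the averages of the derivatives over the segment joining $(X^q,q)$ to $(X^{q+\rho v},q+\rho v)$. The process $\rho^{-1}(X^{q+\rho v}-X^q)-\widehat X$ solves a linear delay equation with bounded coefficients, zero initial path, no diffusion term, and forcing
\[
(f_x-f^\rho_x)\widehat X+(f_{x'}-f^\rho_{x'})\widehat X(\cdot-\delta)+(f_q-f^\rho_q)v.
\]
The forcing tends to zero in $\LF$ by \eqref{lip} and dominated convergence, so Gronwall's inequality gives the first derivative. The averaged derivatives of $l$ converge in $\LF$ by (H3.2) and Vitali's theorem, which gives the second.

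Since $\widehat X=0$ on $[-\delta,0]$, we have $(S\psi,\widehat X)=(\psi,\widehat X(\cdot-\delta))$ for all $\psi\in\LF$. It\^o's formula for $\ip m{\widehat X}$ then yields $(\lambda,\widehat X(T))=(g,\widehat X)+(k-f_q^\top m,v)$. This is the stated identity.
\end{proof}

\subsection{Variational inequality}

The approximate conditions of this subsection hold for every delay. A superscript $\eps$ on a derivative means evaluation along $(X^{q^\eps},q^\eps)$.

\begin{theorem}\label{approx}
Assume (H3.1)--(H3.3), and let $(q^*,\xi^*)$ be optimal for Problem B. For each $\eps\in(0,1)$ there are $(q^\eps,\xi^\eps)\in\LF\times U$, $h_0^\eps\ge0$, $\lambda^\eps,\pi^\eps\in L^2(\F_T)$ and $r^\eps\in\LF$ such that
\begin{equation}\label{close}
\|q^\eps-q^*\|^2+\|\xi^\eps-\xi^*\|^2+P(\xi^\eps\ne\xi^*)\le2\eps,\qquad(h_0^\eps)^2+\|\lambda^\eps\|^2=1,\qquad\|r^\eps\|,\|\pi^\eps\|\le3,
\end{equation}
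and the following two statements hold. The solution $(m^\eps,k^\eps)$ of \eqref{bsde} with $A=f_x^\eps$, $B=f_{x'}^\eps$, $g=h_0^\eps(l_x^\eps+Sl_{x'}^\eps)$ and $\lambda=\lambda^\eps$ satisfies
\begin{equation}\label{stat}
k^\eps=(f_q^\eps)^\top m^\eps+h_0^\eps l_q^\eps+\eps r^\eps.
\end{equation}
Almost surely, for all $x\in K$,
\begin{equation}\label{wei}
\ip{\lambda^\eps+\eps\pi^\eps}{x-\xi^\eps}+h_0^\eps\big[\phi(x)-\phi(\xi^\eps)+\kappa|x-\xi^\eps|^2\big]+\eps\big(1+2|x-\xi^\eps|^2\big)\ge0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: penalization.} Give $V=\LF\times U$ the metric defined by
\[
\mathbf d^2\big((q,\xi),(\bar q,\bar\xi)\big)=\|q-\bar q\|^2+\|\xi-\bar\xi\|^2+P(\xi\ne\bar\xi).
\]
A Cauchy sequence has a subsequence with $\sum_jP(\xi_j\ne\xi_{j+1})<\infty$. This subsequence is a.s.\ eventually constant, so $V$ is complete even if $K$ is not closed. The map $\xi\mapsto\phi(\xi)\in L^1$ is continuous for this metric, because
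\begin{equation}\label{phi}
E|\phi(\xi_j)-\phi(\xi)|\le CE\big[1_{\{\xi_j\ne\xi\}}(1+|\xi_j|^2+|\xi|^2)\big].
\end{equation}
For $(a,Y)\in\R\times L^2(\F_T)$ let $\Psi(a,Y)=((a^+)^2+\|Y\|^2)^{1/2}$, and define
\[
F(q,\xi)=\Psi\big(J(q,\xi)-J(q^*,\xi^*)+\eps^2,\ \xi-X^q(T)\big).
\]
Then $F$ is continuous and $F(q^*,\xi^*)=\eps^2$. By optimality, $F>0$ on $V$.

Proposition \ref{bp} provides $z^\eps=(q^\eps,\xi^\eps)$ and $z_i=(q_i,\xi_i)$. Put $r^\eps=\sum_i2^{-i}(q^\eps-q_i)$ and $\pi^\eps=\sum_i2^{-i}(\xi^\eps-\xi_i)$. Their norms are at most $2\sqrt{2\eps}\le3$. Expanding the squares, we obtain, whenever $\xi^\eps+\zeta\in U$,
\begin{equation}\label{min}
F(q^\eps+v,\xi^\eps+\zeta)-F(q^\eps,\xi^\eps)+\eps\big[(r^\eps,v)+(\pi^\eps,\zeta)+\|v\|^2+\|\zeta\|^2+P(\zeta\ne0)\big]\ge0.
\end{equation}
Let $(a^\eps,Y^\eps)$ be the argument of $\Psi$ in $F(z^\eps)$. Since $\Psi$ is positive there, it is Fr\'echet differentiable at this point, with gradient
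\[
(h_0^\eps,\lambda^\eps)=\big((a^\eps)^+,Y^\eps\big)/F(z^\eps).
\]
This proves \eqref{close}. Now take $\zeta=0$ in \eqref{min}, replace $v$ by $\pm\rho v$ and let $\rho\downarrow0$. Lemma \ref{dual} gives \eqref{stat}.

\emph{Step 2: a variation just before $T$.} Fix $x\in K$, $D\in\F_T$ and $\rho\in(0,1)$, and put $\zeta=(x-\xi^\eps)1_D$. For $0<h<T$, choose an event $H_h$ of probability $\rho$ that depends only on $W(T)-W(T-h)$. As $h\downarrow0$, we have $E_{T-h}Y\to Y$ in $L^p$ for $Y\in L^p(\F_T)$, $p=1,2$. By independence,
\begin{equation}\label{mix}
E[1_{H_h}Y]\to\rho EY\qquad\text{for every }Y\in L^1(\F_T).
\end{equation}
Set
\[
\zeta_h=E_{T-h}\zeta,\qquad v_h=Z[(1_{H_h}-\rho)\zeta_h],\qquad\xi_h=\xi^\eps+1_{H_h}\zeta\in U.
\]
The process $v_h$ vanishes before $T-h$, and $\|v_h\|^2=\rho(1-\rho)\|\zeta_h\|^2\le\rho\|\zeta\|^2$. In particular $(r^\eps,v_h)\to0$.

The states for $q^\eps$ and $q^\eps+v_h$ agree up to time $T-h$. By \eqref{lip}, their drift integrals differ by $O(\sqrt h)$ in $L^2$. Hence
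\[
X^{q^\eps+v_h}(T)-X^{q^\eps}(T)-(1_{H_h}-\rho)\zeta_h\to0,\qquad\xi_h-X^{q^\eps+v_h}(T)\to Y^\eps+\rho\zeta\qquad\text{in }L^2.
\]
The running costs differ only on $[T-h,T]$, and $\|q^\eps\|_{T-h}\to0$. So \eqref{kappa} and \eqref{lip} give
\[
\limsup_{h\downarrow0}I(q^\eps+v_h)\le I(q^\eps)+\kappa\rho\|\zeta\|^2.
\]
Together with \eqref{mix}, this yields $\limsup_hJ(q^\eps+v_h,\xi_h)\le J(z^\eps)+\rho\Delta$, where
\[
\Delta=E\big[1_D\big(\phi(x)-\phi(\xi^\eps)+\kappa|x-\xi^\eps|^2\big)\big].
\]
Apply \eqref{min} to $(v_h,1_{H_h}\zeta)$ and let $h\downarrow0$. As $\Psi$ is continuous and nondecreasing in its first argument,
\[
\Psi(a^\eps+\rho\Delta,Y^\eps+\rho\zeta)-\Psi(a^\eps,Y^\eps)+\eps\rho\big[(\pi^\eps,\zeta)+2\|\zeta\|^2+P(D)\big]\ge0.
\]
Divide by $\rho$ and let $\rho\downarrow0$. The result says that the left side of \eqref{wei} has a nonnegative integral over $D$. Since $D$ is arbitrary, \eqref{wei} holds a.s.\ for each $x\in K$.

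Finally, the left side of \eqref{wei} is a continuous function of $(x,\phi(x))$. A countable dense subset of the graph of $\phi|_K$ thus gives one null set for all $x$.
\end{proof}

\subsection{Maximum principle}

Two lemmas are needed to pass to the limit. The first shows that \eqref{wei} forces $\lambda^\eps$ to be close to $\Gamma$.

\begin{lemma}\label{geo}
For each $\theta>0$ there is $C_\theta$ with the following property. If $y,\xi\in\R^n$ and $c\ge0$ satisfy $\ip y{x-\xi}\ge-c(1+|x|^2+|\xi|^2)$ for all $x\in K$, then
\[
\dist(y,\Gamma)\le\theta|y|+C_\theta\,c\,(1+|\xi|).
\]
\end{lemma}

\begin{proof}
Otherwise, by homogeneity, there are triples $(y_j,\xi_j,c_j)$ satisfying the hypothesis with $|y_j|=1$ and $\dist(y_j,\Gamma)>\theta+j^2c_j(1+|\xi_j|)$. We may assume that $y_j\to y$. Then $y\notin\Gamma$, so $\ip y\nu<0$ for some $\nu\in K^\infty$.

Put $r_j=j(1+|\xi_j|)$. Since $\dist(y_j,\Gamma)\le1$, we have $c_jr_j\le1/j$. Choose $x_j\in K$ with $x_j/r_j\to\nu$. The hypothesis at $x_j$, divided by $r_j$, gives $\ip{y_j}{(x_j-\xi_j)/r_j}\ge-Cc_jr_j$. In the limit $\ip y\nu\ge0$, a contradiction.
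\end{proof}

The second lemma bounds the terminal value of \eqref{bsde} by an earlier value. It replaces the well-posedness of the time-advanced SDE used in \cite{WS}.

\begin{lemma}\label{est}
Assume (H3.4). Let $A,B,G$ be progressive, with $(A(t),B(t))\in\mathcal J(t)$ and with $G(t):\R^{n\times d}\to\R^n$ linear of norm at most $L$. Let $(m,k)$ solve \eqref{bsde} and put $R=k-G^\top m$. Then, for every $s\in[0,T]$,
\begin{equation}\label{key}
\|\lambda\|\le C\big(\|m(s)\|+\|R\|_s+\|g\|+\|\dist(\lambda,\Gamma)\|\big),
\end{equation}
where $C$ depends only on $L$, $T$ and the constant $N$ or $c$ in (H3.4).
\end{lemma}

\begin{proof}
Subtracting the solution with data $(0,g)$ and using Proposition \ref{lin}, we may assume $g=0$. Thus
\begin{equation}\label{fwd}
dm=\big[A^\top m+S(B^\top m)\big]dt+\big[G^\top m+R\big]dW.
\end{equation}

\emph{Case (a).} It\^o's formula gives
\[
\frac d{dt}\|m(t)\|^2\le(1+3L+2L^2)\|m(t)\|^2+L1_{\{t<T-\delta\}}\|m(t+\delta)\|^2+2\|R(t)\|^2.
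\]
Multiply by $e^{-\beta t}$, with $\beta=1+6L+2L^2$, and integrate over $[s,T]$. Since $e^{\beta\delta}\le3$, the advanced term contributes at most $3L\int_s^Te^{-\beta t}\|m(t)\|^2dt$. Therefore $\|\lambda\|^2\le e^{\beta T}(\|m(s)\|^2+2\|R\|_s^2)$.

\emph{Case (b).} Write $\lambda=\lambda_1+\lambda_2$, where $\lambda_1$ is the projection of $\lambda$ on $\Gamma$. By Proposition \ref{lin}, removing $\lambda_2$ changes $m(s)$ and $R$ by at most $C\|\dist(\lambda,\Gamma)\|$ in norm. So we may assume $\lambda\in\Gamma$.

Fix $t<T-\delta$. Let $\mathcal C_t\subset\R^{2n}$ be the closed convex cone generated by the pairs $(y(t),B(t+\delta)^\top y(t+\delta))$ of all free paths ending in $\Gamma$, each with its own coefficient $B$. Condition (b) says that $|w|\le N|p|$ for all $(p,w)\in\mathcal C_t$. For each $\omega$, the function $y$ in \eqref{rep} is such a free path. Conditional expectation preserves closed convex sets, so $(m(t),S(B^\top m)(t))\in\mathcal C_t$ a.s. Hence
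\[
|S(B^\top m)|\le N|m|.
\]
It\^o's formula and Gronwall's inequality, applied to \eqref{fwd}, now give $\|\lambda\|\le C(\|m(s)\|+\|R\|_s)$.

\emph{Case (c).} Condition (c) implies (b) with $[0,\infty)$ in place of $\Gamma$ and $N=Le^{2LT}/c$. The preceding argument thus gives, for all $s$ and $\lambda$,
\begin{equation}\label{pos}
\|\lambda\|\le C_0\big(\|m(s)\|+\|R\|_s+\|\lambda^-\|\big).
\end{equation}
We remove the last term by backward induction. Call $\tau$ \emph{good} if, for some $C_\tau$,
\[
\|\lambda\|\le C_\tau(\|m(s)\|+\|R\|_s)\qquad\text{for all }s\in[\tau,T]\text{ and all }\lambda.
\]
The time $T$ is good. Suppose that $\tau$ is good.

If $\chi$ is bounded and $\F_s$-measurable, the solution with terminal value $\chi\lambda$ equals $(\chi m,\chi k)$ on $[s,T]$. Taking indicators for $\chi$, we find
\[
E_s|\lambda|^2\le2C_\tau^2\Big(|m(s)|^2+E_s\int_s^T|R|^2dt\Big),\qquad s\in[\tau,T].
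\]
By \eqref{rep}, $|S(Bm)(s)|\le CE_s|\lambda|$. So on $[\tau,T]$ we can write $S(Bm)=\beta m+r$, with $\beta$ progressive, $|\beta|\le C_\tau'$ and $\|r\|_\tau\le C_\tau'\|R\|_\tau$.

Multiplying $\lambda$ by an $\F_\tau$-measurable sign, assume $m(\tau)\ge0$. The solution of
\[
d\bar m=(A+\beta)\bar m\,dt+G^\top\bar m\,dW,\qquad\bar m(\tau)=m(\tau),
\]
is nonnegative. Comparing with \eqref{fwd} gives $\|\lambda^-\|\le\|\lambda-\bar m(T)\|\le C_\tau''\|R\|_\tau$. Then \eqref{pos} yields
\[
\|\lambda\|\le C_0\|m(\tau)\|+C_0(1+C_\tau'')\|R\|_\tau.
\]
The coefficient of $\|m(\tau)\|$ here does not depend on $C_\tau$. By \eqref{fwd} and Proposition \ref{lin},
\[
\|m(\tau)-m(s)\|\le C_1\sqrt h\,\|\lambda\|+\|R\|_s\qquad\text{for }(\tau-h)^+\le s\le\tau,\ h\le1,
\]
with $C_1=C_1(L,T)$. If $C_0C_1\sqrt h\le1/2$, the last two displays show that $(\tau-h)^+$ is good. The step $h$ is fixed, so $0$ is good after finitely many steps. All constants depend only on $L,T,c$.
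\end{proof}

Let a star denote evaluation along $(X^{q^*},q^*)$. The adjoint equation is
\begin{equation}\label{adj}
\begin{cases}
dm=\big[(f_x^*)^\top m+S\big((f_{x'}^*)^\top m\big)+h_0(l_x^*+Sl_{x'}^*)\big]dt+\big[(f_q^*)^\top m+h_0l_q^*\big]dW,\\
m(0)=h_1.
\end{cases}
\end{equation}
This is the adjoint equation of \cite{WS}, with the term $Sl_{x'}^*$ added to account for the dependence of $l$ on the delayed state.

\begin{theorem}\label{main}
Assume (H3.1)--(H3.4), let $K$ be a Borel set, and let $(q^*,\xi^*)$ be optimal for Problem B. Then there are $h_0\ge0$ and $h_1\in\R^n$, not both zero, and a continuous adapted solution $m$ of \eqref{adj} with $E\sup_t|m(t)|^2<\infty$, such that almost surely
\begin{equation}\label{mp}
\ip{m(T)}{x-\xi^*}+h_0\big[\phi(x)-\phi(\xi^*)+\kappa|x-\xi^*|^2\big]\ge0\qquad\text{for all }x\in K.
\end{equation}
If $h_0=0$, then $m(T)\ne0$ a.s. In particular, $h_0>0$ whenever $\xi^*$ lies in the interior of the convex hull of $K$ with positive probability.
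\end{theorem}

\begin{proof}
Take the objects of Theorem \ref{approx}. By \eqref{wei}, Lemma \ref{geo} applies a.s.\ with $y=\lambda^\eps+\eps\pi^\eps$, $\xi=\xi^\eps$ and $c=C(h_0^\eps+\eps)$. Using \eqref{close}, we get, for every $\theta>0$,
\[
\|\dist(\lambda^\eps,\Gamma)\|\le4\theta+C_\theta'(h_0^\eps+\eps).
\]
Apply Lemma \ref{est} with $s=0$ and $G=f_q^\eps$. By \eqref{stat}, both $\|R\|$ and $\|g\|$ are at most $C(h_0^\eps+\eps)$. Therefore
\[
1\le h_0^\eps+\|\lambda^\eps\|\le C|m^\eps(0)|+4C\theta+C_\theta''(h_0^\eps+\eps),
\]
where $C$ does not depend on $\theta$ or $\eps$. Fixing $\theta=1/(8C)$, we conclude that
\begin{equation}\label{nontriv}
\liminf_{\eps\to0}\big(h_0^\eps+|m^\eps(0)|\big)>0.
\end{equation}

Choose a sequence $\eps\to0$ along which $h_0^\eps\to h_0$ and $\lambda^\eps\rightharpoonup\lambda$ weakly in $L^2(\F_T)$. By \eqref{close} and \eqref{lip}, the derivatives of $f$ converge boundedly in measure to the starred ones, and those of $l$ converge in $\LF$. The processes $m^\eps$ are bounded in $\LF$. Hence the products
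\[
(f_x^\eps-f_x^*)^\top m^\eps,\qquad(f_{x'}^\eps-f_{x'}^*)^\top m^\eps,\qquad(f_q^\eps-f_q^*)^\top m^\eps
\]
tend weakly to zero.

We may thus regard $(m^\eps,k^\eps)$ as the solution of \eqref{bsde} with the fixed coefficients $f_x^*,f_{x'}^*$, and with data converging weakly to $(\lambda,h_0(l_x^*+Sl_{x'}^*))$. The solution map is linear and bounded. So $(m^\eps,k^\eps)$ converges weakly to the solution $(m,k)$ with these limit data, and $m^\eps(0)\to m(0)=:h_1$. The weak limit of \eqref{stat} is $k=(f_q^*)^\top m+h_0l_q^*$. Thus $m$ solves \eqref{adj} with $m(T)=\lambda$, and $(h_0,h_1)\ne0$ by \eqref{nontriv}.

Next, integrate \eqref{wei} over $D\in\F_T$ for a fixed $x\in K$. We have $\xi^\eps\to\xi^*$ in $L^2$, and $\phi(\xi^\eps)\to\phi(\xi^*)$ in $L^1$ by \eqref{phi}. So we can pass to the limit. This proves \eqref{mp} for each $x$, and then for all $x$ simultaneously as in the proof of Theorem \ref{approx}.

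Finally, suppose $h_0=0$. Then $g=0$ and $R=0$, and $m(T)\in\Gamma$ a.s.\ by \eqref{mp} and Lemma \ref{geo}. Applying \eqref{key} to $1_Dm(T)$ with $D\in\F_s$ gives $E_s|m(T)|^2\le C|m(s)|^2$. By \eqref{rep}, both coefficients in \eqref{adj} are then bounded by $C|m|$. Hence $|m|^2$ solves a scalar linear homogeneous SDE with bounded coefficients. It starts at $|h_1|^2>0$, so it never vanishes. By \eqref{mp}, $\xi^*$ minimizes a nonzero linear form over $K$, and so lies on the boundary of the convex hull of $K$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the following hold almost surely.
\begin{itemize}
\item[(i)] If $\widetilde l_u$ is bounded, $\xi^*$ is a global minimizer of $h_0\phi+\ip{m(T)}\cdot$ over $K$.
\item[(ii)] If $K$ is convex and $\phi$ is differentiable, $\ip{m(T)+h_0\phi_x(\xi^*)}{x-\xi^*}\ge0$ for all $x\in K$.
\end{itemize}
\end{corollary}

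\begin{proof}
In (i), $\kappa=0$. For (ii), apply \eqref{mp} at $\xi^*+\rho(x-\xi^*)$, divide by $\rho$ and let $\rho\downarrow0$.
\end{proof}

\begin{remark}
Part (ii), under (H3.4)(a), is the theorem of \cite{WS}. The constant $\kappa$ cannot be lowered in general. Take $n=d=1$, $dX=u\,dW$, $\widetilde l=u^2$, $\phi(x)=-x^2$ and $K=\R$. Then every control is optimal and $\kappa=1$. With a smaller constant, \eqref{mp} forces $h_0=0$ and $m=0$.
\end{remark}

\subsection{Sharpness of the condition on the delay}

We now show that multipliers can disappear when \eqref{ker} fails, even for a projection problem with linear dynamics. The mechanism is a linear constraint map with non-closed range, as in Brokate's example in $\ell^2$ (see \cite[Example 1]{JS}). The construction must in addition be adapted, and must fit a prescribed set $K$.

\begin{theorem}\label{sharp}
Let $K$ be a compact set, a closed convex set or a closed cone, not contained in an affine hyperplane. Let $A,B$ be bounded, Borel and deterministic. Suppose that $\Phi(\tau)y=0$ for some $\tau\in[0,T)$ and $y\in\Gamma\setminus\{0\}$, and that $\Phi$ is invertible a.e.\ on $[\tau,T]$. Then there are $\bar x\in\R^n$ and $\bar u\in\LF$ such that Problem A with
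\[
\eta\equiv\bar x,\quad b=-A(t)(x-\bar x)-B(t)(x'-\bar x),\quad\sigma=u,\quad\widetilde l=\tfrac12|u-\bar u(t)|^2,\quad\phi=0
\]
has a unique optimal control, for which the only square integrable solution of \eqref{adj} and \eqref{mp} is $h_0=0$, $m=0$.
\end{theorem}

\begin{proof}
Here $q=u$. Apply It\^o's formula to $\Phi^\top(X-\bar x)$. The delayed terms cancel after integration, and
\begin{equation}\label{voc}
X^q(T)=\bar x+\int_0^T\Phi(t)^\top q(t)\,dW(t).
\end{equation}

\emph{Step 1: supporting points.} Normalize $|y|=1$. We claim that there are unit vectors $y_j\to y$ and points $a_j\in K$ with
\begin{equation}\label{supp}
\ip{y_j}{x-a_j}\ge0\qquad\text{for all }x\in K.
\end{equation}
If $K$ is compact or a closed cone, take $y_j=y$, with $a_j$ a minimizer of $\ip y\cdot$ or the origin, respectively.

If $K$ is closed and convex, let $a_j$ be the projection of $-jy$ on $K$. Then $\ip{y+a_j/j}{x-a_j}\ge0$ on $K$, and $|y+a_j/j|\le1+O(1/j)$. Any limit point $\nu$ of $a_j/j$ belongs to $K^\infty$, so it satisfies both $\ip y\nu\ge0$ and $|y+\nu|\le1$. Hence $\nu=0$, and normalizing $y+a_j/j$ gives the claim.

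\emph{Step 2: the terminal state.} Fix $T_1\in(\tau,T)$ such that $\Phi$ is invertible on $[T_1,T]$. Pass to a subsequence with $|\Phi(\tau)y_j|<2^{-j}$. For $j\ge1$ choose intervals $I_j=[s_j,t_j]$, with $\tau<t_{j+1}<s_j<t_j<T_1$, such that $\Phi$ is invertible on $I_j$ and
\begin{equation}\label{small}
|\Phi(t)y_j|\le2^{-j}\qquad\text{for }\tau\le t\le t_j.
\end{equation}
Let $w_j=\max_{I_j}|\Phi^{-1}|$. Choose an event $H_j$, depending only on $W(t_j)-W(s_j)$, whose probability $p_j>0$ satisfies
\[
(1+|a_j|)(1+w_j)\sqrt{p_j}\le2^{-j}.
\]
The process $z_j=Z[1_{H_j}]$ is supported in $I_j$, and $\|z_j\|^2=p_j(1-p_j)$. Since $\sum_jp_j\le1/3$, the events
\[
D_0=\Omega\setminus\bigcup_{i\ge1}H_i,\qquad D_j=H_j\setminus\bigcup_{i>j}H_i\quad(j\ge1)
\]
partition $\Omega$ up to a null set, and $P(D_0)\ge2/3$. Let $\zeta$ be a function of $W(T)-W(T_1)$ taking exactly $n+1$ affinely independent values in $K$, each with positive probability. Define
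\[
\xi^*=\zeta1_{D_0}+\sum_{j\ge1}a_j1_{D_j}\in U,\qquad\bar x=E\xi^*.
\]

The variables $1_{D_j}$ and $\zeta1_{D_0}$ are products of independent factors attached to disjoint time intervals. Their conditional expectations factorize, and on each interval only one factor moves. Thus
\begin{equation}\label{prod}
|Z[1_{D_j}]|\le|z_j|+p_j\sum_{i>j}|z_i|,\qquad|Z[\zeta1_{D_0}]|\le|Z[\zeta]|+|E\zeta|\sum_i|z_i|,
\end{equation}
and $Z[1_{D_j}]=z_j\prod_{i>j}(1-1_{H_i})$ on $I_j$. In particular, $Z[\xi^*]$ vanishes outside $[T_1,T]\cup\bigcup_jI_j$. Put $q^*=(\Phi^\top)^{-1}Z[\xi^*]$ on this set, and $q^*=0$ elsewhere. By \eqref{prod},
\[
\|q^*\|\le C+|E\zeta|\sum_iw_i\sqrt{p_i}+\sum_j|a_j|\Big(w_j\sqrt{p_j}+p_j\sum_iw_i\sqrt{p_i}\Big)<\infty.
\]
By \eqref{voc}, $X^{q^*}(T)=\xi^*$.

\emph{Step 3: the cost.} Let $\lambda_j=p_j^{-1/2}y_j1_{D_j}$ and $\ell_j=\Phi Z[\lambda_j]$. We have $\|\lambda_j\|\le1$, and $Z[\lambda_j]$ is a multiple of $y_j$ supported in $[\tau,t_j]$. So \eqref{small} gives $\|\ell_j\|\le2^{-j}$. Put $\ell=\sum_j\ell_j\in\LF$ and $\bar u=q^*-\ell$.

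For every feasible $q$, \eqref{voc} and \eqref{supp} give
\[
(\ell_j,q-q^*)=(\lambda_j,X^q(T)-\xi^*)=p_j^{-1/2}E\big[1_{D_j}\ip{y_j}{X^q(T)-a_j}\big]\ge0.
\]
Therefore $I(q)-I(q^*)=(\ell,q-q^*)+\frac12\|q-q^*\|^2\ge\frac12\|q-q^*\|^2$, and $q^*$ is the unique optimal control.

\emph{Step 4: absence of multipliers.} Let $(h_0,m)$ satisfy \eqref{adj} and \eqref{mp}. Here $f_q=0$, $l_x=l_{x'}=0$ and $l_q^*=\ell$, so \eqref{det} gives $\Phi Z[m(T)]=h_0\ell$. On $I_i$ the matrix $\Phi$ is invertible, whence
\[
Z[m(T)]=h_0\sum_{j\le i}Z[\lambda_j]\qquad\text{on }I_i.
\]
By Step 2,
\[
\|1_{I_i}Z[\lambda_i]\|^2=\prod_{j\ge i}(1-p_j)\ge\tfrac23,\qquad\|1_{I_i}Z[\lambda_j]\|\le\sqrt{p_jp_i}\le2^{-i-j}\quad(j<i).
\]
Thus $\|1_{I_i}Z[m(T)]\|\ge h_0/4$ for every $i$. The intervals are disjoint and $m(T)\in L^2$, so $h_0=0$.

It follows that $Z[m(T)]=0$ a.e.\ on $[\tau,T]$. So $m(T)$ is $\F_\tau$-measurable, and hence independent of $\xi^*$. By \eqref{mp}, $\xi^*$ minimizes $\ip{m(T)}\cdot$ over $K$. Each of the $n+1$ values of $\zeta$ is an atom of $\xi^*$, so by independence each of them is a.s.\ a minimizer. They are affinely independent, which forces $m(T)=0$. By \eqref{det}, $m=0$.
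\end{proof}

Say that the \emph{maximum principle holds for a class of problems} if every optimal pair of every problem in the class admits $(h_0,h_1)\ne0$ and a square integrable $m$ satisfying \eqref{adj} and \eqref{mp}. In the classes below, $K,T,\delta$ are fixed. The remaining data are subject only to (H3.1)--(H3.3) and the stated restriction.

\begin{corollary}\label{iff}
Let $K$ be as in Theorem \ref{sharp}.
\begin{itemize}
\item[(i)] Let $A,B$ be bounded, Borel and deterministic. Assume that $K$ is compact, or that $n=1$, or that $\Phi$ is invertible a.e. The maximum principle holds for the class of problems with $f_x=A$, $f_{x'}=B$ if and only if \eqref{ker} holds.
\item[(ii)] Let $n=1$ and $\Gamma\ne\{0\}$, and let $\mathcal J_0\subset\R^2$ be compact and convex. The maximum principle holds for the class of all, possibly nonlinear, problems with $(f_x,f_{x'})\in\mathcal J_0$ if and only if no solution of \eqref{free} with coefficients in $\mathcal J_0$ and $y(T)=1$ vanishes on $[0,T]$.
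\end{itemize}
\end{corollary}

\begin{proof}
(i) Sufficiency follows from Theorem \ref{main} and Proposition \ref{check}(ii). If \eqref{ker} fails, apply Theorem \ref{sharp}. When $K$ is compact or $n=1$, take for $\tau$ the last zero of $\det\Phi$.

(ii) Necessity follows from (i). The solutions in question form a compact subset of $C[0,T]$, by the Arzel\`a--Ascoli theorem and the weak$^*$ compactness of the set of $\mathcal J_0$-valued coefficients. If none of them vanishes, (H3.4)(c) holds, and Theorem \ref{main} applies.
\end{proof}

The cost in Theorem \ref{sharp} is random. The next example has deterministic linear data, so it lies in the class of \cite{WS} apart from the size of the delay.

\begin{example}\label{ex}
Let $n=2$, $d=1$, $\delta=1$, $T=2$, $\eta=0$, $K=\{0\}$ and $J(u)=E\int_0^2u_2\,dt$, with
\[
dX_1=-[2X_1(t-1)+u_2]\,dt+u_1\,dW,\qquad dX_2=-u_1\,dt+u_2\,dW.
\]
Then $\Phi=\operatorname{diag}(\mu,1)$, where $\mu(t)=\min\{2t-1,1\}$. As in \eqref{voc}, $X(2)=Y(2)$, where
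\[
dY_1=\mu\,(u_1\,dW-u_2\,dt),\qquad dY_2=u_2\,dW-u_1\,dt,\qquad Y(0)=0.
\]

We first show that $u=0$ is the only feasible control, so that it is optimal. Let $u$ be feasible, and let $\tau$ be the smallest deterministic time with $u=0$ a.e.\ on $[\tau,2]\times\Omega$. Then $Y(\tau)=0$. Suppose $\tau>0$, and write $[\![\,\cdot\,]\!]_h$ for the $L^2$ norm over $[\tau-h,\tau]\times\Omega$. On this interval, each stochastic integral equals the corresponding drift integral minus its conditional expectation given $\F_{\tau-h}$. Hence
\[
[\![\mu u_1]\!]_h^2\le h[\![\mu u_2]\!]_h^2,\qquad[\![u_2]\!]_h^2\le h[\![u_1]\!]_h^2.
\]
If $\tau\ne1/2$, the first inequality gives $[\![u_1]\!]_h^2\le4h[\![u_2]\!]_h^2$ for small $h$. If $\tau=1/2$, it gives the same bound for the part of $u_1$ on $[\tau-h,\tau-h/2]$. Summing over $h,h/2,\dots$ then yields $[\![u_1]\!]_h^2\le8h[\![u_2]\!]_h^2$. In both cases $[\![u_1]\!]_h^2\le8h^2[\![u_1]\!]_h^2$. So $u=0$ on $[\tau-h,\tau]$ for small $h$, a contradiction.

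Now let $m$ be a square integrable solution of \eqref{adj}, and put $M(t)=E_tm(2)$ and $Z=Z[m(2)]$. By \eqref{det},
\[
\mu Z_1=M_2,\qquad Z_2=\mu M_1+h_0.
\]
Thus $\int_0^1\mu^{-2}E|M_2|^2dt<\infty$, which forces $M_2(1/2)=0$. On $[0,1/2]$ we get $M_2=0$ and $Z=0$, so $(2t-1)M_1(0)+h_0=0$ there. Therefore $h_0=0$ and $h_1=\Phi(0)M(0)=0$.
\end{example}

\section{Applications of the main result}

\subsection{Stochastic delayed LQ control with a non-convex terminal constraint}

We take up the linear-quadratic model of \cite[Section 4.1]{WS} with an arbitrary Borel set $K\subset\R$. Let $n=d=1$ and minimize $\frac12EX(T)^2$ subject to $X(T)\in K$, where
\[
dX=[A_1X(t)+A_2X(t-\delta)+A_3u]\,dt+[B_1X(t)+B_2X(t-\delta)+B_3u]\,dW,\qquad B_3\ne0.
\]
Then $f=\bar A_1x+\bar A_2x'+\bar A_3q$, with $\bar A_i=A_3B_i/B_3-A_i$ for $i=1,2$ and $\bar A_3=-A_3/B_3$. Moreover,
\[
\Phi(T-s)=\sum_{0\le j\le s/\delta}\frac{(-\bar A_2)^j}{j!}(s-j\delta)^je^{-\bar A_1(s-j\delta)},
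\]
which has finitely many zeros. Put $\mathcal E=\exp(\bar A_3W(T)-\bar A_3^2T/2)$.

\begin{theorem}
Assume that $\Phi$ has no zero in $[0,T]$ (for example, $\bar A_2\le0$), or that $K^\infty=\R$. A feasible control whose terminal state $\xi^*$ is not a.s.\ constant is optimal if and only if, for some $c\in\R$, $\xi^*$ is a.s.\ a point of $K$ nearest to $c\,\mathcal E$.
\end{theorem}

\begin{proof}
Theorem \ref{main} applies with $\kappa=0$, by Proposition \ref{check}. By \eqref{det}, the martingale $M(t)=E_tm(T)$ satisfies $dM=\bar A_3M\,dW$. So $m(T)=-c\,\mathcal E$ for some $c$. If $h_0=0$, then $c\ne0$, and \eqref{mp} makes $\xi^*$ constant. We may thus take $h_0=1$, and \eqref{mp} is the nearest point property.

Conversely, apply Lemma \ref{dual} with $h_0=0$ and $\lambda=\mathcal E$. It gives $E[\mathcal E(X(T)-\xi^*)]=0$ for every control. For a feasible control, $|X(T)-c\,\mathcal E|^2\ge|\xi^*-c\,\mathcal E|^2$. Taking expectations gives $EX(T)^2\ge E(\xi^*)^2$.
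\end{proof}

For $K=\mathbb Z$ and any delay, a non-constant optimal terminal state is therefore obtained by rounding $c\,\mathcal E$ to the nearest integer.

\subsection{A multi-sector production problem}

The production model in \cite{CW,WS} has one capital stock. Consider instead $n$ sectors, in which capital becomes productive after a lag $\delta$:
\[
dX(t)=\big[Q(X(t-\delta))-\Lambda X(t)+\psi(u(t))\big]dt+\sigma(u(t))\,dW(t).
\]
Each component of the production function $Q$ is nondecreasing in each variable. The diagonal matrix $\Lambda$ describes depreciation, and $\psi(u)$ is the return of the unrestricted investment decision $u$, net of consumption.

Suppose that $K$ is upward closed, that is, $K+\R^n_+\subset K$, or that $K=\mathbb N^n$. For instance, $K$ may require all stocks to be nonnegative and at least one of them to reach a given level. This set is not convex when $n\ge2$. Since $f_x=\Lambda$ and $f_{x'}=-Q'$, Proposition \ref{check}(iii) and Theorem \ref{main} give the following.

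\begin{theorem}\label{prodthm}
If this model satisfies (H3.1)--(H3.3), then, for every delay $\delta$ and every horizon $T$, each optimal control satisfies the conclusions of Theorem \ref{main}.
\end{theorem}

The backward formulation cannot give this result. Take $n=2$, $d=1$, $\delta=1$, $T=2$, $\Lambda=0$, $\psi=0$, $\sigma(u)=u$ and $Q(x')=(2x_2',2x_1')$. With $\mu$ as in Example \ref{ex},
\[
X_1(2)-X_2(2)=\text{const}+\int_0^2\mu(t)\,(u_1-u_2)\,dW(t).
\]
The terminal value $(e^{W(2)},0)\in\R^2_+$ would require $u_1-u_2=e^{W(t)+1-t/2}/\mu(t)$, which is not in $\LF$. So the time-delayed BSDE with this terminal value has no square integrable solution, whatever $X(0)$ is. Since $\Phi(t)$ is invertible for $t\ne1/2$, the terminal values attainable with free $X(0)$ form a dense, non-closed subspace of $L^2(\F_T)$.

Nevertheless, the maximum principle holds for $K=\R^2_+$ by Theorem \ref{prodthm}. For $K=[0,1]^2$ and the same $f_x,f_{x'}$, it fails for some problem, by Corollary \ref{iff}(i). The difference is that the kernel of $\Phi(1/2)$, spanned by $(1,-1)$, meets $\Gamma$ nontrivially only in the second case.

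\section{Conclusions}

Under (H3.1)--(H3.4), we have proved a maximum principle for an arbitrary Borel terminal constraint. For large delays, its validity depends on the position of the noiseless adjoint paths relative to the asymptotic cone of the constraint, and exact solvability of the backward equation is not required. Necessity of our conditions has been proved for the classes in Corollary \ref{iff}. We have not obtained a necessary and sufficient condition for general nonlinear systems with $n\ge2$, and we have not treated diffusions that are not invertible in the control.

\begin{thebibliography}{99}\small
\bibitem{BP} J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517--527.
\bibitem{BZ} J.M. Borwein, Q.J. Zhu, Techniques of Variational Analysis, Springer, 2005.
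\bibitem{BCS} M. Broadie, J. Cvitani\'c, H.M. Soner, Optimal replication of contingent claims under portfolio constraints, Rev. Financ. Stud. 11 (1998), 59--79.
\bibitem{CDV} L. Campi, L. Di Persio, V. Vardanyan, Mean field games with terminal state constraints, arXiv:2606.11493.
\bibitem{CH} L. Chen, J. Huang, Stochastic maximum principle for controlled backward delayed system via advanced stochastic differential equation, J. Optim. Theory Appl. 167 (2015), 1112--1135.
\bibitem{CWa} L. Chen, J. Wang, Maximum principle for delayed stochastic mean-field control problem with state constraint, Adv. Difference Equ. (2019), doi:10.1186/s13662-019-2283-1.
\bibitem{CW} L. Chen, Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, Automatica 46 (2010), 1074--1080.
\bibitem{DI} \L. Delong, P. Imkeller, Backward stochastic differential equations with time delayed generators: results and counterexamples, Ann. Appl. Probab. 20 (2010), 1512--1536.
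\bibitem{EPQ} N. El Karoui, S. Peng, M.C. Quenez, A dynamic maximum principle for the optimization of recursive utilities under constraints, Ann. Appl. Probab. 11 (2001), 664--693.
\bibitem{GM} G. Guatteri, F. Masiero, Stochastic maximum principle for equations with delay: going to infinite dimensions to solve the non-convex case, arXiv:2306.07422.
\bibitem{JW} S. Ji, Q. Wei, A maximum principle for fully coupled forward-backward stochastic control systems with terminal state constraints, J. Math. Anal. Appl. 407 (2013), 200--210.
\bibitem{JZ} S. Ji, X.Y. Zhou, A maximum principle for stochastic optimal control with terminal state constraints, and its applications, Commun. Inf. Syst. 6 (2006), 321--338.
\bibitem{JS} A. Jourani, F.J. Silva, Metric regularity under G\^ateaux differentiability with applications to optimization and stochastic optimal control problems, arXiv:1810.11617.
\bibitem{LS} Y. Li, S. Shi, A generalization of Ekeland's $\epsilon$-variational principle and its Borwein--Preiss smooth variant, J. Math. Anal. Appl. 246 (2000), 308--319.
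\bibitem{LLZZ} X. Liu, Q. L\"u, H. Zhang, X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.
\bibitem{MSWZ} W. Meng, J. Shi, T. Wang, J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, arXiv:2302.03339.
\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990), 55--61.
\bibitem{PY} S. Peng, Z. Yang, Anticipated backward stochastic differential equations, Ann. Probab. 37 (2009), 877--902.
\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{Sm} H.L. Smith, Monotone Dynamical Systems, Amer. Math. Soc., 1995.
\bibitem{WX} Q. Wei, X. Xiao, An optimal control problem of forward-backward stochastic Volterra integral equations with state constraints, arXiv:1211.1740.
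\bibitem{WS} J. Wen, Y. Shi, Maximum principle for a stochastic delayed system involving terminal state constraints, J. Inequal. Appl. (2017); arXiv:1705.04299.
\end{thebibliography}

\end{document}
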